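\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Lr}{\mathcal{L}}
\newcommand{\FST}{\Phi_A^B}
\newcommand{\TM}{\mathrm{T}_\Sigma^\Gamma}
\newcommand{\Key}{\mathsf{Key}}
\newcommand{\Poly}{\mathsf{Poly}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\const}[1]{\langle #1\rangle}

\title{Learning in the Limit from Unknown Input Sources:\\ Enumeration Is Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-state transducer can be identified in polynomial time from polynomially many well-chosen examples, provided that every input word is available. Papazov and Flammarion (2025) asked whether the number of examples stays polynomial when the inputs are confined to an unknown source. We show, without complexity assumptions, that it does not. Over $a\ge2$ input letters, every polynomial-time learner that outputs transducers needs characteristic sets of $(n!)^{a-1}/n^{O(1)}$ examples, even on sources of polynomially long words. Learning by enumeration matches this bound up to a factor $2^{O(n)}$. For learners with unlimited time, we prove the trade-off $s\log h\ge (n!)^{a-1}/n^{O(1)}$ between the number $s$ of examples and the number $h$ of states of the final hypothesis, and we show that the exponent is tight along the whole curve. In particular, polynomially many examples force doubly exponential hypotheses. For single-tape Turing machines observed through their policy trajectories, the trade-off holds with a third factor: the slowdown of the learned machine relative to the demonstrator. The proofs construct input words that make an automaton evaluate a formula on its own transition table.
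\end{abstract}

\section{Introduction}\label{sec:intro}

In his thought experiments on sequential machines, \citet{moore56} pictured an experimenter who feeds words to a sealed box and tries to infer the mechanism inside. That experimenter may try any word. Circuit designers soon met a different situation: a component wired into a larger system only receives the words that the system produces, and its behavior on other words does not matter \citep{paull59}. Having fewer words to care about looks like a relief. Yet it turns state minimization from a polynomial-time problem into an NP-complete one \citep{pfleeger73}.

The same situation arises when one learns an algorithm by watching it run. The finite control of a Turing machine (TM) is a finite-state transducer (FST) wired to a tape, so it reads only the words that its own actions bring under the head. \citet{pf25} used this observation to reduce the learning of computable functions from \emph{policy-trajectory observations} (PTOs) to the learning of FSTs from \emph{input-output observations} (IOOs) on a restricted input source. They solved the latter problem by enumerating all machines, and they asked whether a far more economical solution exists. We determine how much better than enumeration a learner can do.

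\paragraph{Characteristic Sets.}
Learning in the limit \citep{gold67} asks only for eventual convergence. Efficiency is measured through \emph{characteristic sets}: sets of examples whose presence in the data guarantees a correct hypothesis, whatever other examples accompany them. One may count either the total length of such a set, called its \emph{mass}, or the number of its examples, called its \emph{size}. \citet[Theorem~17]{pf25} showed that the mass admits no computable bound. Their hard machines reveal a difference only on very long inputs, and one such input tells them apart. They therefore proposed size as a fairer measure and left open whether polynomial time and polynomial size can be achieved together, for FSTs and for TMs \citep[Section~6 and Appendix~D]{pf25}.

\paragraph{The Enumeration Benchmark.}
Fix an input alphabet with $a\ge2$ letters, and put
\[
F_n=(n!)^{a-1}.
\]
There are at most $F_n2^{O(n)}=F_n^{1+o(1)}$ inequivalent FSTs with at most $n$ states. Enumeration needs at most one example for each of them. On the unrestricted source this bound is extremely wasteful, since polynomially many examples suffice \citep{gold78}. On unknown sources, we show that its exponent is optimal.

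\paragraph{Paper Contributions and Organization.}
After Section~\ref{sec:framework} fixes the models and the cost measures, we prove two groups of results.
\begin{itemize}
\item \emph{Learning from IOOs.} In Section~\ref{sec:ioo}, we show that a polynomial-time learner with FST hypotheses needs $F_n/n^{O(1)}$ examples. This answers the question for transducers in the negative. More generally, a learner with characteristic sets of size $s$ and limit hypotheses with $h$ states obeys $s\log h\ge F_n/n^{O(1)}$. Every point of this curve is attained up to factors $2^{O(n)}$.
\item \emph{Learning from PTOs.} In Section~\ref{sec:pto}, the learner may return any TM with the correct outputs. If that machine is at most $K$ times slower than the demonstrator, then $sK\log h\ge F_n/n^{O(1)}$, where $a$ is now the size of the tape alphabet. Polynomial-time learners obey $sK\ge F_n/n^{O(1)}$. The exponent $a-1$ is again optimal.
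\end{itemize}
Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\paragraph{Related Work.}
Polynomial characteristic sets for automata on the unrestricted source are due to \citet{gold78} and \citet{oncina92}. \citet{dlh97} developed the general theory and proved lower bounds on mass for richer classes. For restricted sources, the hardness result of \citet{pf25} also concerns mass, and it remains the one invoked in the recent work of \citet{pdf26} on gradient-based learning from PTOs.

Classical hardness results give only conditional information about size. \citet{pitt93} showed that small consistent automata are NP-hard to approximate. A leave-one-out argument turns an efficient learner with small characteristic sets into a PAC predictor, so the cryptographic hardness proved by \citet{kv94} is evidence against such a learner. Neither result constrains learners with unlimited time.

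The closest precursor of our lower bounds is the method of approximate fingerprints of \citet{angluin90}. She ruled out polynomial equivalence-query learning of automata by exhibiting many targets whose near-consensus no small automaton can follow. \citet{hkss12} sharpened her method into a tight trade-off between the number and the size of queries for DNF formulas. We borrow the idea of near-consensus and combine it with a count of pairs of teaching sets, as in collusion-free teaching \citep{ksz19}. Our contribution is a family of targets that is nearly as numerous as all automata together, with as few dissenters per input as we choose, and the resulting optimal bounds for characteristic sets.

The construction relies on standard tools. That different generating tuples of a nonabelian simple group behave independently goes back to \citet{hall36}. We use the commutator technique of \citet{mr65} and \citet{barrington89}, the shallow circuits of \citet{bch86}, polynomial fingerprints for equality \citep[see][]{kn97}, and the crossing sequences of \citet{hennie65}. Our upper bounds, which serve to show tightness, adapt the halving algorithm \citep{bf72,littlestone88}, its conversion into a compression scheme \citep{fw95}, and the delaying argument of \citet{pitt89}.

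\section{Formal Framework}\label{sec:framework}

We work in the framework of \citet{pf25}. All alphabets are fixed, and hidden constants may depend on them. Logarithms are binary, $|M|$ is the number of states of a machine $M$, and $[P]\in\{0,1\}$ is the truth value of a statement $P$.

\subsection{Computational Models}

\begin{definition}[Finite-State Transducers]
Let $|A|,|B|\ge2$. An FST $M\in\FST$ has a finite state set $Q$, a start state, a transition map $\delta:Q\times A\to Q$, and an output map $\gamma:Q\times A\to B$. On a word $x\in A^+$ it emits a word $M(x)\in B^{|x|}$, whose last letter $\gamma_M(x)$ is its \textbf{answer} on $x$.
\end{definition}

The maps $\gamma_M$ are called \textbf{rational functions}. An IOO is a pair $(x,\gamma_M(x))$. Our results also hold when the examples display all of $M(x)$, whether or not the hypothesis must reproduce it.

\begin{definition}[Turing Machines]
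Let $\Sigma\supseteq\{0,1\}$ be the input alphabet, $\lambda\notin\Sigma$ the blank, and $\Gamma\supseteq\Sigma\cup\{\lambda\}$ the tape alphabet. A TM $T\in\TM$ has one two-way infinite tape and distinct start and halt states. It starts on the first letter of its input $x$. In each step it reads a symbol, writes a symbol, and makes a move from $\{\mathtt L,\mathtt R,\mathtt S\}$ (left, right, stay). If it halts and the nonblank cells form one contiguous word over $\Sigma$, that word is its \textbf{answer} $T(x)$, and $t_T(x)$ denotes the number of steps.
\end{definition}

A PTO consists of $x$, the answer $T(x)$, and the list of all triples (symbol read, symbol written, move) of the run. The states are hidden. In the definition of $F_n$ we take $a=|A|$ for FSTs and $a=|\Gamma|$ for TMs.

\subsection{Algorithmic Learning Theory}

A \textbf{source} for a target machine $M$ is a nonempty set $I$ of inputs on which $M$ has an answer. For a finite $S\subseteq I$, let $E_M(S)$ be the set of observations of $M$ on $S$. Their total length is the mass $\|S\|$. A \textbf{learner} $\Lr$ maps finite sets of observations to machines of the class being learned. It is told neither $|M|$ nor $I$. A hypothesis is \textbf{correct} if it gives the answers of $M$ on all of $I$.

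We say that $\Lr$ \textbf{learns in the limit} if, for every target, every source $I$, and every infinite listing of $I$, with repetitions allowed, its hypotheses eventually equal one correct machine. We call that machine the \textbf{limit hypothesis}. All learners that we construct are computable. The lower bounds do not assume computability.

\begin{definition}[Characteristic Sets]
A finite set $C\subseteq I$ is \textbf{characteristic} for $(\Lr,M,I)$ if $\Lr(E_M(S))$ is correct for every finite $S$ with $C\subseteq S\subseteq I$. For a TM $M$ and $K\ge1$, the set is \textbf{$K$-characteristic} if each of these hypotheses $H$ also satisfies $t_H(x)\le K\,t_M(x)$ for all $x\in I$.\footnote{The lower bounds apply equally to learners that see the examples as a sequence, when a characteristic set has to work for every order of presentation.}
\end{definition}

\begin{definition}[Costs of Learning]
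Let $s_\Lr(n)$ be the least integer $s\ge1$ such that every target with at most $n$ states has, on every source, a characteristic set of size at most $s$. Define $s^K_\Lr(n)$ in the same way with $K$-characteristic sets. If $\Lr$ learns in the limit, let $h_\Lr(n)$ be the least integer $h\ge2$ such that all limit hypotheses for these targets have at most $h$ states. Each cost is $\infty$ if no such integer exists.
\end{definition}

In the terminology of \citet{pf25}, a class is \textbf{restrictively identifiable in polynomial time and samples} (RIPTS) if some polynomial-time learner has $s_\Lr(n)=n^{O(1)}$. As in their definition, the polynomial does not depend on the source.

Our lower bounds use only one consequence of polynomial time. We say that $\Lr$ has \textbf{polynomial output} if the number of states of $\Lr(E_M(S))$ is bounded by a polynomial in $\|S\|$.

\section{Learning from Input-Output Observations}\label{sec:ioo}

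Our first result says that every saving in examples must be paid for in states, at an exponential rate.

\begin{theorem}[Examples versus States]\label{thm:tradeoff}
There is a constant $c$, depending only on the alphabets, such that every learner $\Lr$ that learns $\FST$ in the limit satisfies
\[
s_\Lr(n)\cdot\log h_\Lr(n)\ \ge\ F_n/n^c
\]
for all large $n$. The bound remains true if both costs are taken over finite sources only, or over infinite regular sources only.
\end{theorem}

Thus a learner with polynomial-size characteristic sets converges, for some $n$-state target, to a machine with $2^{F_n/n^{O(1)}}=2^{2^{\Omega(n\log n)}}$ states. Further data does not repair this: on the hard infinite source, the hypotheses stay that large forever, in every order of presentation.

\paragraph{Words that Inspect the Machine.}
We outline the proof, which occupies Appendices~\ref{app:instances} and~\ref{app:ioo}. We define $N=F_n/n^{O(1)}$ machines whose transition tables differ in a part that we call the \emph{key}. Short words can read any bit of the key, and commutators combine these bits. An input can therefore make the machine that reads it evaluate a formula on its own key.

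We view the key as an element of a finite field and let the input test whether two polynomials of degree less than $d$ agree at that element. We arrange that all but at most $d$ machines then report whether the two polynomials are equal. The source of a machine consists of the inputs on which it sides with this majority. Each example thus rules out at most $d$ other machines. If $sd$ is somewhat smaller than $N/2$, two machines have characteristic sets that fit inside both of their sources. On the union of these sets, the learner has to be correct on \emph{both} sources. The inputs are designed so that this requires deciding equality of polynomials exactly, which takes $2^{d/n^{O(1)}}$ states.

The inputs have length $(nd)^{O(1)}$. A polynomial value of $d$ already gives the answer for efficient learners.

\begin{theorem}[Optimality of Enumeration]\label{thm:poly}
There is a constant $c$, depending only on the alphabets, such that every learner $\Lr$ for $\FST$ with polynomial output satisfies $s_\Lr(n)\ge F_n/n^c$ for all large $n$. This holds already for sources whose words have length at most $n^c$. Conversely, some polynomial-time learner learns $\FST$ in the limit with $s_\Lr(n)\le F_n2^{O(n)}$.
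\end{theorem}

\begin{corollary}
The class $\FST$ is not RIPTS from input-output observations. The optimal size of characteristic sets for polynomial-time learners is $n^{(|A|-1+o(1))n}$.
\end{corollary}

\paragraph{State Merging.}
A state-merging algorithm returns a quotient of the prefix tree of its sample, whose missing transitions can be filled in without new states. It therefore has polynomial output, however it chooses its mergers and however long it runs. Theorem~\ref{thm:poly} thus covers RPNI \citep{oncina92}, the Maximum-Similarity Merging algorithm of \citet{pf25}, and even exhaustive search for a smallest consistent transducer.

\paragraph{Matching Learners.}
One can interpolate between enumeration and halving by letting committees of candidate machines vote. This traces out the whole curve of Theorem~\ref{thm:tradeoff}.

\begin{theorem}[Tightness of the Trade-Off]\label{thm:upper}
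For every rational $\theta\in[0,1]$, some learner $\Lr$ learns $\FST$ in the limit with
\[
s_\Lr(n)\le F_n^{1-\theta}\,2^{O(n)}\qquad\text{and}\qquad \log h_\Lr(n)\le F_n^{\theta}\,2^{O(n)}.
\]
For $\theta=1$, it has $s_\Lr(n)=n^{O(1)}$. If the costs are taken over infinite sources only, a polynomial-time learner achieves the same bounds.
\end{theorem}

The last sentence shows that finite sources are essential in Theorem~\ref{thm:poly}. On an infinite source, one enormous example buys the learner all the time it needs. Theorem~\ref{thm:tradeoff} is immune to such padding.

\paragraph{Known Sources.}
Finally, the trade-off disappears if the learner is told which inputs matter. It is caused by ignorance of the source, and not by the restriction itself.

\begin{proposition}[Learning with a Known Source]\label{prop:known}
A computable learner with a membership oracle for $I$ can achieve characteristic sets of size $n^{O(1)}$ and converge to a smallest FST that is correct on $I$.
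\end{proposition}

\section{Learning from Policy-Trajectory Observations}\label{sec:pto}

The reduction of \citet{pf25} turns FST learners into TM learners, so it does not carry our lower bounds over to TMs. A learner of TMs also has more freedom. It need not imitate the trajectories, and its hypothesis can store on the tape what a transducer must store in its states. We show that this use of the tape costs a proportional amount of time.

\begin{theorem}[Examples, States, and Slowdown]\label{thm:pto}
There is a constant $c$, depending only on the alphabets, such that the following holds for every learner $\Lr$ for $\TM$ from PTOs, all large $n$, and all $K\ge1$.
\begin{enumerate}
\item[(a)] If $\Lr$ learns in the limit, then $s^K_\Lr(n)\cdot K\cdot\log h_\Lr(n)\ge F_n/n^c$. This remains true over finite sources only, or over infinite regular sources only.
\item[(b)] If $\Lr$ has polynomial output, then $s^K_\Lr(n)\cdot K\ge F_n/n^c$. This remains true over sources whose words have length at most $(Kn)^c$.
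\end{enumerate}
Both bounds hold already for targets that halt within $4|x|$ steps on every input $x$ of the source.
\end{theorem}

\begin{corollary}
A polynomial-time PTO learner needs $n^{(|\Gamma|-1-o(1))n}$ demonstrations to guarantee a correct machine whose running time is within a factor $n^{O(1)}$ of the demonstrator's. With $n^{O(1)}$ demonstrations, any slowdown factor that it can guarantee is at least $n^{(|\Gamma|-1-o(1))n}$.
\end{corollary}

A hypothesis that reproduces the trajectories has $K=1$, so the first statement applies to every polynomial-time learner obtained through the reduction to FSTs. The next result shows that each of the three costs can carry essentially the whole product.

\begin{theorem}[Tightness for Trajectories]\label{thm:ptoupper}
For every rational $\theta\in[0,1]$, there are two learners that learn $\TM$ in the limit from PTOs with $s^K_\Lr(n)\le F_n^{1-\theta}2^{O(n)}$, where
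\begin{enumerate}
\item[(a)] $K=1$ and $\log h_\Lr(n)\le F_n^\theta2^{O(n)}$ for the first learner;
\item[(b)] $K=F_n^\theta2^{O(n)}$ and $\log h_\Lr(n)=O(n\log n)$ for the second.
\end{enumerate}
Moreover, some polynomial-time learner learns $\TM$ in the limit with $s^1_\Lr(n)\le F_n2^{O(n)}$.
\end{theorem}

Appendix~\ref{app:pto} proves both theorems.

\paragraph{Scope of the Slowdown Bound.}
Theorem~\ref{thm:pto} does not exclude a polynomial-time learner that uses few demonstrations and returns very slow programs. It shows that such a learner has no other choice. The slowdown is exponential in the size of the target, but the hard inputs grow with $K$, so we do not obtain a running time that is superpolynomial in the input length. The proof also uses the single tape of the model.

\section{Conclusion}\label{sec:conclusion}

On unknown input sources, enumeration has the optimal sample exponent among all polynomial-time transducer learners. The same holds for polynomial-time learners of Turing machines that roughly preserve the demonstrator's speed. Fewer examples suffice only at the price of larger or slower hypotheses, and the price is the same in both models.

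Three questions remain. First, our bounds differ by a factor $2^{O(n)}$. Second, we match the bound for TMs when the hypothesis is either fast or has few states, and we do not know the truth when $K$ and $\log h$ are both large. Third, our sources are tailored to their targets. It would be useful to find natural conditions on a source, weaker than knowing it, under which few examples lead to small hypotheses.

\newpage
\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:instances} builds the inputs and sources shared by all our lower bounds. Appendix~\ref{app:ioo} realizes them with transducers and proves the results of Section~\ref{sec:ioo}. Appendix~\ref{app:pto} does the same for Turing machines and Section~\ref{sec:pto}.

\section{The Hard Instances}\label{app:instances}

\subsection{Keys and Programs}

Let $m\ge8$ be even. Permutations of $\{1,\dots,m\}$ act on the right, so $\pi^{-1}(p\ q)\pi=(p\pi\ \ q\pi)$. Put $\rho=(1\ 2\ \cdots\ m)$ and $\tau=(1\ 2\ 3)$.

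A \textbf{key} is a tuple $\kappa=(\kappa_1,\dots,\kappa_{a-1})$, where each $\kappa_i$ is a single cycle through all of $\{4,\dots,m\}$. The set $\Key$ of keys has size
\[
N=((m-4)!)^{a-1}.
\]
A \textbf{program} is a word in the letters $g_0,\dots,g_{a-1}$ and their formal inverses. Under a key $\kappa$, it evaluates to a permutation through
\[
g_0\mapsto\rho,\qquad g_i\mapsto(1\ 2)\,\kappa_i\quad(1\le i<a).
\]
A program \textbf{computes} $f:\Key\to\{0,1\}$ if it evaluates to $\tau^{f(\kappa)}$ under every key $\kappa$. The values of the letters have orders $m$ and $2(m-3)$, and both divide $e=m(m-3)$. Replacing each $g_i^{-1}$ by $g_i^{e-1}$ therefore makes a program \textbf{inverse-free} and multiplies its length by at most $m^2$.

The \textbf{key bits} are the functions $y_{i,p,q}(\kappa)=[p\kappa_i=q]$ for $1\le i<a$ and $4\le p,q\le m$. There are $r=(a-1)(m-3)^2$ of them, and together they determine the key. Formulas below use negation and binary conjunction.

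\begin{lemma}[Self-Inspection]\label{lem:inspect}\leavevmode
\begin{enumerate}
\item[(a)] For every permutation $\pi$ there is a \textbf{constant program} $\const{\pi}$ of length at most $3m^3$ that evaluates to $\pi$ under every key.
\item[(b)] Every key bit is computed by a program of length $O(m^3)$.
\item[(c)] Every formula $\varphi$ of depth $D$ has a \textbf{template}: a sequence of $O(4^D)$ items, each either a constant program or a slot marked by a variable and a sign. If each variable is assigned a program computing a function $f_j$, and each slot is filled with the program of its variable or its inverse according to the sign, then the result computes $\varphi(f_1,f_2,\dots)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cycle $\kappa_1$ has odd length $m-3$ and is disjoint from $(1\ 2)$. So $g_1^{m-3}$ evaluates to $(1\ 2)$ under every key. For $0\le j\le m-2$, the program $g_0^{-j}g_1^{m-3}g_0^{j}$ then evaluates to $(j+1\ \ j+2)$ and has length at most $3m$. Every permutation is a product of at most $m^2$ adjacent transpositions.

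(b) The program $t=g_i^{-1}\const{(1\ p)}g_i$ evaluates to $(2\ \ p\kappa_i)$. Consider $(t\,\const{(3\ q)})^2$. If $p\kappa_i\ne q$, the two transpositions are disjoint and the value is the identity. If $p\kappa_i=q$, the value is $((2\ q)(3\ q))^2$, a $3$-cycle that does not depend on the key. Conjugation by a suitable constant program turns this $3$-cycle into $\tau$.

(c) We follow the induction of \citet{barrington89}. A variable needs one slot. If $w$ computes $f$, then $w^{-1}\const{\tau}$ computes $\neg f$. Now let $w_1,w_2$ compute $f_1,f_2$. Conjugate $w_2$ by a constant program to obtain $w_3$ with value $(3\ 4\ 5)^{f_2(\kappa)}$. The commutator $w_1w_3w_1^{-1}w_3^{-1}$ evaluates to the identity unless $f_1(\kappa)=f_2(\kappa)=1$, and in that case it evaluates to $(2\ 3\ 5)$. One more conjugation gives a program for $f_1\wedge f_2$. The number of items thus obeys $\ell(0)=1$ and $\ell(D)\le4\ell(D-1)+6$, so $\ell(D)\le3\cdot4^D$.
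\end{proof}

\subsection{Polynomials in the Key}

Fix a representation of the field $\mathbb F$ with $2^r$ elements as $\mathbb F_2[X]$ modulo an irreducible polynomial of degree $r$. List the key bits as $y_0,\dots,y_{r-1}$, and identify a key with the element $\sum_l y_lX^l$ of $\mathbb F$. Distinct keys give distinct elements. Let $\Poly_d$ be the set of the $2^{rd}$ polynomials over $\mathbb F$ of degree less than $d$. For $\alpha\in\Poly_d$, the value $\alpha(\kappa)\in\mathbb F$ has $r$ binary coordinates.

We need one external result: \emph{the bits of the product of $k$ integers with $k$ bits each are computed by Boolean circuits of fan-in two and depth $O(\log k)$} \citep{bch86}.

\begin{lemma}[Polynomial Evaluation]\label{lem:eval}
For every $\alpha\in\Poly_d$, each coordinate of $\kappa\mapsto\alpha(\kappa)$ is computed by a program of length $(md)^{O(1)}$.
\end{lemma}

\begin{proof}
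Regard $Y(X)=\sum_l y_lX^l$ as a polynomial over the integers. For $1\le j<d$, the coefficients of $Y^j$ are at most $r^j<2^{rd}$. They therefore occupy disjoint blocks of $rd$ binary digits in the integer $Y(2^{rd})^j$, and the parity of each coefficient is one digit of that integer. The integer $Y(2^{rd})$ has at most $r^2d$ digits, each of which is $0$ or a key bit. By the quoted result, each parity has a circuit of depth $O(\log(rd))$ in the key bits.

Reduction modulo the irreducible polynomial and multiplication by a fixed coefficient of $\alpha$ are $\mathbb F_2$-linear. So each coordinate of $\alpha(\kappa)$ is an affine function over $\mathbb F_2$ of at most $rd^2$ such parities, and it too has depth $O(\log(rd))$. Unfold the circuit into a formula and apply Lemma~\ref{lem:inspect}(b) and~(c).
\end{proof}

\begin{lemma}[Equality Programs]\label{lem:programs}
Let $1\le d<N/2$. There are an integer $R=m^{O(1)}$, independent of $d$, and a positive multiple $\Lambda=(md)^{O(1)}$ of $m$ with the following property. For every ordered pair $(\kappa^+,\kappa^-)$ of distinct keys, there are inverse-free programs
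\begin{equation}\label{eq:shape}
w(\alpha,\beta)=u_1(\alpha)\,z\,v_1(\beta)\,z\,u_2(\alpha)\,z\cdots z\,u_R(\alpha)\,z\,v_R(\beta),\qquad \alpha,\beta\in\Poly_d,
\end{equation}
where the \textbf{spacer} $z$ equals $g_0^\Lambda$, and each of the $2R$ \textbf{segments} $u_j(\alpha),v_j(\beta)$ has at most $\Lambda/(a+1)$ letters. A segment depends only on its index, the pair of keys, and the polynomial shown. The program $w(\alpha,\beta)$ computes
\begin{equation}\label{eq:function}
f(\kappa)=\begin{cases}1&\text{if }\kappa=\kappa^+,\\ 0&\text{if }\kappa=\kappa^-,\\ [\alpha(\kappa)=\beta(\kappa)]&\text{otherwise.}\end{cases}
\end{equation}
Moreover, $f(\kappa)=[\alpha=\beta]$ for all but at most $d$ keys.
\end{lemma}

\begin{proof}
Treat the key bits, the coordinates of $\alpha(\kappa)$, and the coordinates of $\beta(\kappa)$ as $3r$ variables. In these variables, \eqref{eq:function} is a formula of depth $O(\log r)$ that depends only on $\kappa^+$ and $\kappa^-$. Its template has $m^{O(1)}$ items. Fill the slots using Lemmas~\ref{lem:inspect}(b) and~\ref{lem:eval}, and then remove inverses. Each item now has length $(md)^{O(1)}$ and depends on at most one of $\alpha,\beta$. Inserting empty segments gives the alternating form, with one value of $R$ for all pairs of keys. Choose $\Lambda$ large enough for the length bound. The spacers evaluate to the identity because $m$ divides $\Lambda$.

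If $\alpha=\beta$, then only $\kappa^-$ has $f(\kappa)=0$. If $\alpha\ne\beta$, then $f(\kappa)=1$ only at $\kappa^+$ and at roots of $\alpha-\beta$, of which there are at most $d-1$.
\end{proof}

\subsection{Sources and Indistinguishable Targets}

Fix $d$ with $1\le d<N/2$. Let $W$ consist of all programs of Lemma~\ref{lem:programs}, for all pairs of keys, together with a set $Z$ of programs that compute the constant $0$. We take $Z=\{g_0^m\}$ in the \textbf{finite version} and $Z=\{g_0^{mt}:t\ge1\}$ in the \textbf{infinite version}.

Each $w\in W$ computes a function $f_w$ that takes one value on all but at most $d<N/2$ keys. Call this value $\mathrm{maj}(w)$. In particular, $\mathrm{maj}(w(\alpha,\beta))=[\alpha=\beta]$. Define
\[
I_\kappa=\{w\in W: f_w(\kappa)=\mathrm{maj}(w)\}.
\]
We will use three facts.
\begin{enumerate}
\item[(F1)] Every $w\in W$ lies outside $I_\kappa$ for at most $d$ keys $\kappa$.
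\item[(F2)] The programs $w(\alpha,\beta)$ of a pair $(\kappa^+,\kappa^-)$ all lie in $I_{\kappa^+}\cup I_{\kappa^-}$. Indeed, by \eqref{eq:function}, such a program lies in $I_{\kappa^+}$ if $\alpha=\beta$ and in $I_{\kappa^-}$ if $\alpha\ne\beta$.
\item[(F3)] Each $I_\kappa$, and each intersection of two such sets, is the union of $Z$ and a finite set.
\end{enumerate}

A \textbf{realization} is a family of machines $(M_\kappa)_{\kappa\in\Key}$ together with an injective encoding of $W$ by input words, subject to two conditions. First, $M_\kappa$ answers $f_w(\kappa)$ on the encoding of $w$. Second, the observation of $M_\kappa$ on that input depends on $\kappa$ only through this answer.

Given a realization, we identify programs with their encodings, so $I_\kappa$ becomes a source for $M_\kappa$. Our encodings will be homomorphisms, possibly followed by a fixed suffix. By (F3), all the sources that we use are then finite and nonempty in the finite version, and infinite and regular in the infinite version.

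\begin{lemma}[Confusion]\label{lem:confusion}
Fix a realization and a learner $\Lr$, and let $s\ge1$ satisfy $2sd\le N-2$. Suppose that each $(\Lr,M_\kappa,I_\kappa)$ has a characteristic set $C_\kappa$ of size at most $s$. Then there are distinct keys $\kappa^+,\kappa^-$ and a set $C\subseteq J:=I_{\kappa^+}\cap I_{\kappa^-}$ with $|C|\le2s$ such that, for every finite $S$ with $C\subseteq S\subseteq J$, the hypothesis $H=\Lr(E_{M_{\kappa^+}}(S))$ answers $[\alpha=\beta]$ on all programs $w(\alpha,\beta)$ of this pair.

If the machines are TMs and the sets $C_\kappa$ are $K$-characteristic, then $H$ is also at most $K$ times slower than $M_{\kappa^+}$ on every $w(\alpha,\alpha)$.
\end{lemma}

\begin{proof}
Draw an arc from $\kappa$ to $\kappa'$ if $C_\kappa\not\subseteq I_{\kappa'}$. By (F1), at most $sd$ arcs leave each key. There are thus at most $Nsd<\binom N2$ arcs, so some distinct keys $\kappa^+,\kappa^-$ are joined in neither direction. Put $C=C_{\kappa^+}\cup C_{\kappa^-}$. Then $C\subseteq J$.

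Let $C\subseteq S\subseteq J$ be finite. Both machines answer $\mathrm{maj}(w)$ on every $w\in J$, so $E_{M_{\kappa^+}}(S)=E_{M_{\kappa^-}}(S)$. Since $C_{\kappa^+}\subseteq S\subseteq I_{\kappa^+}$, the hypothesis $H$ answers $\mathrm{maj}(w)$ on all of $I_{\kappa^+}$. For the same reason it does so on all of $I_{\kappa^-}$. Now apply (F2). The time bound holds because $w(\alpha,\alpha)\in I_{\kappa^+}$.
\end{proof}

\section{IOO--Learning Proofs}\label{app:ioo}

\subsection{Realization by Transducers}

Write $A=\{\sigma_0,\dots,\sigma_{a-1}\}$ and name two output letters $0$ and $1$. Define a homomorphism by $\enc(g_0)=\sigma_0$ and $\enc(g_i)=\sigma_i\sigma_0^a$ for $i\ge1$. The input that encodes $w\in W$ is $\enc(w)\,\sigma_1\sigma_1$.

For a key $\kappa$, put $\pi_0=\rho$ and $\pi_i=(1\ 2)\kappa_i\rho^{-a}$ for $i\ge1$. When each $\sigma_i$ acts as $\pi_i$, the word $\enc(w)$ acts as the value of $w$ under $\kappa$.

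The transducer $M_\kappa$ has the states $1,\dots,m,\star_0,\star_1$ and starts in state $1$. Each state has a \emph{position}: that of a state $p\le m$ is $p$, and that of $\star_b$ is $(1+b)\pi_1$. From a state with position $p$, the letter $\sigma_i$ leads to $\star_{p-1}$ if $i=1$ and $p\in\{1,2\}$, and to the state $p\pi_i$ otherwise. In both cases the new position is $p\pi_i$. The machine emits $1$ when it reads $\sigma_1$ in state $\star_1$, and it emits $0$ on all other transitions.

Consider the run on $\enc(w)\sigma_1\sigma_1$. After $\enc(w)$ the position is $1\tau^{f_w(\kappa)}=1+f_w(\kappa)$, so the next letter leads to $\star_{f_w(\kappa)}$. Starred states are entered only by $\sigma_1$, and inside $\enc(w)$ every $\sigma_1$ is followed by $\sigma_0$. Hence the last step is the only one in which a starred state reads $\sigma_1$. The emitted word is $0\cdots0\,f_w(\kappa)$. So $(M_\kappa)$ is a realization, even if the observations display the whole emitted word.

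Given $n$, let $m$ be the largest even integer with $m+2\le n$. Then
\begin{equation}\label{eq:N}
F_n/n^{O(1)}\le N\le F_n.
\end{equation}

\subsection{Lower Bounds}

\begin{lemma}[Equality Needs Many States]\label{lem:fsteq}
If an FST $H$ answers $[\alpha=\beta]$ on all programs $w(\alpha,\beta)$ of one pair of keys, then $\log|H|\ge d/(2R)$.
\end{lemma}

\begin{proof}
For each $\alpha$, record the states of $H$ at the ends of the $2R$ segments of $w(\alpha,\alpha)$. Suppose that $\alpha\ne\beta$ have the same record. By induction along \eqref{eq:shape}, the run on $w(\alpha,\beta)$ passes through the same recorded states. It therefore answers $1$, which is wrong. So the records are distinct, and $|H|^{2R}\ge2^{rd}\ge2^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Use the finite or the infinite version, according to the sources under consideration. Let $s=s_\Lr(n)$. If $2s>N-2$, the claim follows from \eqref{eq:N} and $\log h_\Lr(n)\ge1$. Otherwise, put
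\[
d=\Big\lfloor\frac{N-2}{2s}\Big\rfloor\ge\frac{N-2}{4s}
\]
and apply Lemma~\ref{lem:confusion}. Present the target $M_{\kappa^+}$ on the source $J$ in any order. From some time on, the sample contains $C$. Lemma~\ref{lem:fsteq} then applies to all later hypotheses, and in particular to the limit hypothesis. Hence $s\log h_\Lr(n)\ge(N-2)/(8R)\ge F_n/n^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}, lower bound]
Use the finite version with $d=2Rn^2$, and put $s=\lfloor(N-2)/(2d)\rfloor$, which is positive for large $n$. All inputs have length at most $4R\Lambda+2=n^{O(1)}$, with an exponent that does not depend on $\Lr$.

Suppose that every $(\Lr,M_\kappa,I_\kappa)$ has a characteristic set of size at most $s$. By Lemmas~\ref{lem:confusion} and~\ref{lem:fsteq}, the hypothesis on the sample $C$ has at least $2^{n^2}$ states. But $\|C\|\le2s\,n^{O(1)}=2^{O(n\log n)}$, so a learner with polynomial output returns only $2^{O(n\log n)}$ states. This is a contradiction for large $n$. Therefore $s_\Lr(n)\ge s+1>(N-2)/(2d)\ge F_n/n^{O(1)}$.
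\end{proof}

\subsection{Upper Bounds}\label{app:upper}

We phrase the learners so that Appendix~\ref{app:pto} can reuse them. Each input $x\in I$ supplies a \textbf{constraint}, which prescribes the letters that an FST must emit at certain positions of a certain word. For an IOO, the word is $x$ and the position is the last one, or every position if all of $M(x)$ is displayed. The target meets all the constraints of $I$, and we seek an FST that does the same. Any finite set of these constraints is met by a \textbf{prefix tree}, which has one state for each prefix of a constrained word and can be built in polynomial time.

Let $p_j$ be the number of rational functions whose minimal FST has exactly $j$ states. There are $(j|B|)^{aj}$ transition tables on $\{1,\dots,j\}$ with start state $1$. All states of a minimal FST are reachable, so its $(j-1)!$ numberings with start state $1$ give distinct tables. Since $j^j\le3^jj!$, we obtain
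\begin{equation}\label{eq:count}
P_n:=\sum_{j\le n}p_j\le\sum_{j\le n}\frac{(j|B|)^{aj}}{(j-1)!}\le F_n\,2^{O(n)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:poly}, upper bound]
Order all transition tables by number of states, and then lexicographically. On a sample of $t\ge1$ examples, let $j$ be the largest integer with $j!\le t$. Return the first table with at most $j$ states that meets the constraints of the sample. If there is none, return the prefix tree. At most $j(j|B|)^{aj}\le(t+1)^{O(1)}$ tables are tested, so the learner runs in polynomial time.

Let the target have at most $n$ states. If $|I|<n!$, then $I$ itself is a characteristic set, and the hypothesis is constant once all of $I$ has appeared. Otherwise, let $M^*$ be the first table that meets all the constraints of $I$. It has at most $n$ states, so the earlier tables compute at most $P_n$ rational functions. For each of these functions, choose an input of $I$ whose constraint it violates. Add further inputs of $I$, if necessary, to reach $n!$ inputs. On every finite superset within $I$, the learner returns $M^*$. It thus converges, and $s_\Lr(n)\le\max(P_n,n!)\le F_n2^{O(n)}$.
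\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
List one minimal FST for each rational function, in order of size. The list is computable because equivalence of FSTs is decidable. For each $j$, split the $j$-state machines into at most $\lceil p_j^{1-\theta}\rceil$ consecutive \emph{committees} with at most $\lceil p_j^\theta\rceil$ members each.

For a finite set $C$ of inputs, take the first committee in which some member meets the constraints of $C$. Call its members that do so the \emph{voters}. Let $V(C)$ be the product transducer that runs all voters in parallel and emits at each step the most frequent of their letters, with ties broken in a fixed way.

On a sample $S$, the learner starts from $C=\emptyset$. As long as $V(C)$ violates the constraint of some input of $S$, it adds the first such input in length-lexicographic order to $C$. It then returns $V(C)$.

At a violated position, the prescribed letter has no more votes than the winning letter, so it has at most half of the votes. Each round therefore eliminates at least half of the voters. A committee with $k$ members is thus in use for at most $1+\log k$ rounds that end in a violation. The committee containing the function of the target is never exhausted. For a target with at most $n$ states, the number of added inputs is hence at most
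\begin{equation}\label{eq:rounds}
\sum_{j\le n}\lceil p_j^{1-\theta}\rceil\big(1+\log\lceil p_j^\theta\rceil\big)\le P_n^{1-\theta}\,n^{O(1)},
\end{equation}
and every machine $V(C)$ that occurs has at most $n^{\lceil P_n^\theta\rceil}$ states.

The same process is well defined with the whole source $I$ in place of $S$, and \eqref{eq:rounds} still applies. Let $C^*$ be its final set. Then $V(C^*)$ meets all the constraints of $I$. If $C^*\subseteq S\subseteq I$, the process on $S$ makes the same choices as the process on $I$, by induction on the rounds: the first violated input of $I$ belongs to $C^*$, so it is also the first one in $S$. The learner therefore returns $V(C^*)$ on every such finite $S$. This proves convergence, and \eqref{eq:count} gives the stated costs. For $\theta=1$, the bound \eqref{eq:rounds} is $n^{O(1)}$.

Finally, on every finite $S$ with $C^*\subseteq S\subseteq I$, the learner builds the same machines and tests each of them against $S$. This takes at most $c_{M,I}(\|S\|+1)^{c_0}$ steps, where $c_{M,I}$ does not depend on $S$ and $c_0$ is independent of $M$ and $I$. Modify the learner so that it gives up after $(\|S\|+1)^{c_0+1}$ steps and returns the prefix tree. It now runs in polynomial time. Its output always meets the constraints of the sample, so it still learns in the limit on finite sources. If $I$ is infinite, add to $C^*$ one input of length at least $c_{M,I}$. On supersets of the enlarged set, the learner never gives up and returns $V(C^*)$.
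\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
On a sample $S$, compute the hypothesis $H$ of the unclocked learner of Theorem~\ref{thm:upper} with $\theta=1$. Let $\ell$ be the greatest length of an input in $S$, or $0$ if $S$ is empty. Using the oracle, return the first machine in the list of minimal FSTs that agrees with $H$ on all words of $I$ of length at most $\ell$. The search ends because the list contains a machine equivalent to $H$.

Let $M^*$ be the first machine in the list that is correct on $I$. If it has predecessors, choose for each of them an input of $I$ on which it errs, and add the longest chosen input to the set $C^*$ above. On every finite superset within $I$, the machine $H$ is correct on $I$ and all predecessors of $M^*$ are rejected. The learner therefore returns $M^*$.
\end{proof}

\section{PTO--Learning Proofs}\label{app:pto}

\subsection{Realization by Turing Machines}

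Take $A=\Gamma$ in Appendix~\ref{app:ioo}, with $\sigma_0=0$ and $\sigma_1=1$. The blank is one of the remaining letters. We encode $w\in W$ by the binary word $\bin(w)$, where
\[
\bin(g_0)=0,\qquad\bin(g_i)=1\,0^{i-1}\,1\,0^{a-i}\quad(1\le i<a).
\]
Note that $\bin(g_i)$ and $\enc(g_i)$ have the same length. On the input $x=\bin(w)$, the machine $T_\kappa$ makes three sweeps.
\begin{enumerate}
\item It moves right to the first blank, writes $11$ after the input, and returns to the last input cell.
\item It moves left. On meeting a $1$, it overwrites it with $0$, counts the distance $i$ to the next $1$, overwrites that one with $\sigma_i$, and moves on. Any blank written here lies behind the head, so the first blank that it reads is the one before the input. It then steps right. The tape now holds $\enc(w)\sigma_1\sigma_1$.
\item It moves right, simulating $M_\kappa$ and erasing each cell. When the simulation reads $\sigma_1$ in a state $\star_b$, it writes $b$ and halts.
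\end{enumerate}
The remaining transitions are arbitrary. The first two sweeps use $O(1)$ states and do not depend on $\kappa$. By the analysis of $M_\kappa$, the third sweep ends on the last cell of $\enc(w)\sigma_1\sigma_1$ with $b=f_w(\kappa)$. So $T_\kappa$ answers $f_w(\kappa)$, and its trajectory depends on $\kappa$ only through the last symbol written. Hence $(T_\kappa)$ is a realization.

Every encoded input has length at least $m$, so $t_{T_\kappa}(x)=3|x|+O(1)\le4|x|$ for large $m$. The machines have $m+O(1)$ states. Given $n$, let $m$ be the largest even integer for which they have at most $n$ states. Then \eqref{eq:N} holds again.

\subsection{Lower Bounds}

\begin{lemma}[Equality Needs States or Time]\label{lem:tmeq}
There is a constant $c_1$ with the following property. Let $K\ge1$. Suppose that a TM $H$ answers $[\alpha=\beta]$ on all programs $w(\alpha,\beta)$ of one pair of keys, and that $t_H(x)\le4K|x|$ whenever $x=\bin(w(\alpha,\alpha))$. Then $K\log|H|\ge d/m^{c_1}$.
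\end{lemma}

\begin{proof}
Each encoded segment and each spacer occupies at most $\Lambda$ cells, so $|x|\le4R\Lambda$. The run on $w(\alpha,\alpha)$ therefore has at most $16KR\Lambda$ steps.

For an \emph{offset} $j\in\{1,\dots,\Lambda\}$, cut the tape just after the $j$th cell of each of the $2R-1$ spacers. This divides the tape into $2R$ regions, each containing one segment. On $w(\alpha,\beta)$, the initial contents of the odd regions depend only on $\alpha$, and those of the even regions only on $\beta$. The head starts in the first region.

Different offsets use disjoint sets of cuts, and each step crosses at most one cell boundary. So for each $\alpha$ there is an offset whose cuts are crossed at most $16KR$ times in total during the run on $w(\alpha,\alpha)$. Choose one. The \emph{record} of $\alpha$ consists of
\begin{itemize}
\item this offset;
\item the chronological list of crossings, each given by the index of the cut and the state entered;
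\item the index of the region holding the only nonblank cell at the end of the run.
\end{itemize}
There are at most $\Lambda\cdot(2R|H|)^{16KR}\cdot2R$ records.

Suppose that $\alpha\ne\beta$ have the same record, and run $H$ on $w(\alpha,\beta)$. What happens during a visit to a region depends only on its current contents, the side of entry, and the state on entry. By induction on the crossings, this run has the same list of crossings as the two recorded runs. Its odd regions evolve as on $w(\alpha,\alpha)$ and its even regions as on $w(\beta,\beta)$. After the last crossing, both recorded runs halt without leaving the current region, so this run halts too. Both recorded runs leave their only nonblank cell in the same region, so this run also ends with exactly one nonblank cell, which holds $1$. That answer is wrong.

The $2^{rd}$ polynomials therefore have distinct records, and
\[
d\le rd\le\log(2R\Lambda)+16KR\log(2R|H|).
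\]
Here $R=m^{O(1)}$, and $\log\Lambda=O(\log(md))=O(m\log m)$ because $d<N$. Since $K\ge1$ and $|H|\ge2$, the right side is at most $m^{O(1)}K\log|H|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pto}]
(a) Let $s=s^K_\Lr(n)$. If $2s>N-2$, the claim follows from \eqref{eq:N}. Otherwise, put $d=\lfloor(N-2)/(2s)\rfloor$ and apply Lemma~\ref{lem:confusion} to $K$-characteristic sets, in the finite or the infinite version. Every listing of $J$ eventually contains $C$. So the limit hypothesis for $T_{\kappa^+}$ on $J$ satisfies the assumptions of Lemma~\ref{lem:tmeq}, and
\[
s\,K\log h_\Lr(n)\ge\frac{sd}{m^{c_1}}\ge\frac{N-2}{4m^{c_1}}\ge F_n/n^{O(1)}.
\]

(b) Put $d=\lceil Km^{c_1}n^2\rceil$. If $2d>N-2$, then $K\ge F_n/n^{O(1)}$ and we are done. Otherwise, use the finite version and put $s=\lfloor(N-2)/(2d)\rfloor\ge1$. The inputs have length $(md)^{O(1)}=(Kn)^{O(1)}$. Since $d<N$, this length is also $2^{O(n\log n)}$, uniformly in $K$.

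Suppose that every $(\Lr,T_\kappa,I_\kappa)$ has a $K$-characteristic set of size at most $s$. By Lemmas~\ref{lem:confusion} and~\ref{lem:tmeq}, the hypothesis on $C$ has at least $2^{n^2}$ states. The trajectories have linear length and $|C|\le N$, so $\|C\|=2^{O(n\log n)}$. For large $n$, this contradicts polynomial output. Hence $s^K_\Lr(n)>(N-2)/(2d)$, which gives $s^K_\Lr(n)\,K\ge F_n/n^{O(1)}$.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:ptoupper}]
We use the reduction of \citet{pf25}, with an explicit flag for halting. Put $A=\Gamma$ and $B=\Gamma\times\{\mathtt L,\mathtt R,\mathtt S\}\times\{\text{continue},\text{halt}\}$. A TM with $n$ states gives an FST with $n$ states that emits its actions and flags the transitions into the halt state. A PTO for $x$ gives a constraint: on the observed word of scanned symbols, emit the observed actions and flag only the last one. Conversely, an FST $H$ gives a TM with $|H|+1$ states by redirecting its flagged transitions to a new halt state. If $H$ meets the constraint of $x$, then by induction on the steps this TM repeats the target's trajectory on $x$.

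The learners of Appendix~\ref{app:upper} therefore apply, and their correct hypotheses have $K=1$. This proves (a) and the final statement.

For (b), use the learner of (a), but convert its hypothesis $V(C)$ into a TM differently. Suppose that there are $k$ voters, each with $j$ states. Here $j\le n$ and $k\le\lceil P_n^\theta\rceil$. The new TM keeps a buffer of $kj$ binary cells inserted immediately to the left of the simulated head. The buffer stores the current state of each voter in a field of $j$ cells. It is first written on the blanks before the input.

The voters' tables are built into the finite control. The control also stores its location in the buffer, the state of the voter being processed, $|B|$ vote counts between $0$ and $k$, and a constant number of symbols and flags. This takes $(kn+1)^{O(1)}$ states, so $\log h_\Lr(n)=O(n\log n)$.

To simulate one step, the machine reads the scanned symbol and passes through the buffer, updating each field and counting the votes. It then writes the winning symbol and, if the simulated head moves, shifts the buffer past one neighboring cell. This takes $O(kn)$ steps.

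Suppose that the simulation halts after $t\ge1$ steps. The simulated head started at the left end of the input, so at most $2t$ nonblank cells lie to its left. The machine shifts the buffer left until its left neighbor is blank, and then erases it. This inserts blanks next to a blank, so the answer stays contiguous. The whole run takes $O(knt)$ steps. The slowdown is therefore $O(kn)\le F_n^\theta2^{O(n)}$, and the characteristic sets are those of (a).
\end{proof}

\end{document}
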